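# How Much Trading Does Naïve Diversification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $1/N$ rule is asymptotically optimal in a one-factor market because it diversifies away idiosyncratic risk, but weights stay equal only if the investor keeps trading. We ask how little trading is enough. The market has $N$ stocks with a common beta and independent Brownian idiosyncratic shocks of variance $\sigma^2$. We minimize long-run idiosyncratic risk over all long-only, fully invested rules with turnover at most $\tau$, and then let $N$ grow. First, we obtain this frontier in closed form, to leading order, whenever the ratio of $\tau$ to the critical level $\sigma^2/(2\log N)$ stays away from one. Second, the maximal Sharpe ratio is asymptotically attainable if and only if $\tau\ge N^{-o(1)}$. With $\tau=N^{-\alpha}$, the effective number of stocks in the best portfolio tends to $1+1/\alpha$. Third, a fixed proportional cost lowers the best Sharpe ratio by an amount asymptotic to an explicit constant divided by $\log N$.

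*JEL Classification:* C61, G11, G12

*Keywords:* naïve diversification; $1/N$; turnover; transaction costs; large markets.

## 1. Introduction

Since DeMiguel, Garlappi and Uppal (2009), equal weighting has been the benchmark for portfolio rules. Yuan and Zhou (2022, Proposition 3) explain its strength: if one factor prices all assets and the residual risk diversifies, the Sharpe ratio of the $1/N$ converges to the maximal one as $N$ grows. Their footnote 4 applies the same reasoning to the value-weighted index, provided its residual risk also diversifies.

These two portfolios lie at opposite extremes of trading. The first trades constantly. The second never trades, and so it need not stay diversified. This raises a question: *what is the least turnover at which the optimality of naïve diversification survives?*

Earlier work follows two lines. The first studies particular rules. A buy-and-hold portfolio is a sum of random exponentials, and it becomes concentrated at time $2\log N/\sigma^2$ (Derrida (1981); Ben Arous, Bogachev and Molchanov (2005)). Farago and Hjalmarsson (2023) and Forsyth (2024) examine the consequences for investors. Marsili, Maslov and Zhang (1998) and Bouchaud and Mézard (2000) study linear adjustment toward equal weights and find power-law holdings. For that rule, Bernard, Bouchaud and Le Doussal (2025) point out a crossover when the adjustment speed is near $\sigma^2/(2\log N)$. These studies do not bound what an arbitrary rule can do.

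The second line, including Davis and Norman (1990), optimizes under proportional costs. For a fixed number of assets, a small cost $\kappa$ causes a loss of order $\kappa^{2/3}$ (Janeček and Shreve (2004); Possamaï, Soner and Touzi (2015); Ekren, Liu and Muhle-Karbe (2018)). Liu (2004) and Guasoni and Muhle-Karbe (2015) solve multi-asset problems in which exponential utility, independent assets and a cash account separate the stocks from one another. Emschwiller, Petit and Bouchaud (2020) propose a mean-field approximation in a model with return predictors. Our investor must pay for each purchase by selling other stocks, so the problem does not separate. To our knowledge, its large-$N$ solution has not been given before.

We make three contributions, all for long-only rules in a symmetric one-factor market.

First, we find the frontier between turnover and diversification. Above a critical turnover, a rule that treats the stocks separately is asymptotically optimal. Below it, the interaction between stocks determines the answer, and the frontier is approached by rules that rotate among buy-and-hold portfolios of different ages. Each lower bound holds for every rule.

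Second, we answer the opening question. A turnover of order $1/\log N$, which the earlier work suggests, is far more than is needed. Any turnover that decays more slowly than every power of $N$ suffices, and no power of $N$ does.

Third, we obtain the best Sharpe ratio net of proportional costs. For a fixed cost that is not too large, the loss is linear in $\kappa$ and of order $1/\log N$. One formula connects this behavior to the $\kappa^{2/3}$ law.

The analysis has limitations. Betas are equal, firms neither enter nor exit, and the horizon tends to infinity before $N$ does. When turnover is asymptotic to the critical level, we show that idiosyncratic variance is $o(1/\log N)$ but do not determine its order in general. Parameters are known throughout, so the losses we find are distinct from estimation risk.

Section 2 defines the frontier and solves it above the critical level. Section 3 treats lower turnover. Section 4 adds costs, and Section 5 concludes.

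## 2. The turnover frontier

Let stock prices follow

$$
\frac{dS_i}{S_i}=(r+\mu)\,dt+\sigma_f\,dB+\sigma\,dW_i,\qquad i=1,\dots,N,\tag{1}
$$

where $r$ is the riskfree rate and $\mu,\sigma_f,\sigma>0$ are fixed. The processes $B,W_1,\dots,W_N$ are independent Brownian motions in the investor's filtration, which satisfies the usual conditions and permits independent randomization. In this market the $1/N$ is exactly the tangency portfolio, and

$$
SR_{1/N}=\frac{\mu}{\sqrt{\sigma_f^2+\sigma^2/N}}\longrightarrow SR=\frac{\mu}{\sigma_f}.
$$

We measure holdings in units of the factor $F$, where $dF/F=(r+\mu)dt+\sigma_f dB$. A *rule* consists of holdings $Y_i\ge0$ with $\sum_iY_i(0)=1$ and

$$
dY_i=\sigma Y_i\,dW_i+dC_i-dD_i,\qquad \sum_iC_i=\sum_iD_i .
$$

Cumulative purchases $C_i$ and sales $D_i$ are adapted, right-continuous and nondecreasing. Thus trading may be continuous or lumpy and may depend on the whole past. Wealth, weights, the Herfindahl index and cumulative one-way turnover are

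$$
V=\sum_iY_i,\qquad x_i=\frac{Y_i}{V},\qquad H=\sum_ix_i^2,\qquad U(t)=\sum_i\int_{(0,t]}\frac{dC_i}{V}.
$$

Their long-run averages are

$$
\bar H=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tH\,du,\qquad 
\bar U=\limsup_{t\to\infty}\frac1t\,\mathbb E\,U(t).
$$

The Sharpe ratio of a rule is its expected excess return divided by the square root of its average instantaneous variance, that is, $\mu/\sqrt{\sigma_f^2+\sigma^2\bar H}$. We call $1/\bar H$ its effective number of stocks. Maximizing the Sharpe ratio under a turnover budget $\tau$ amounts to finding the *turnover frontier*

$$
h_N(\tau)=\inf\{\bar H:\ \bar U\le\tau\}.\tag{2}
$$

The budget $\tau>0$ may depend on $N$, and $\sim$ denotes a ratio tending to one. Write

$$
L=\log N,\qquad \ell=\frac{\sigma^2}{2\tau},\qquad \Gamma(\ell)=\left(\frac{\sinh(\ell/2)}{\ell/2}\right)^2 .
$$

The critical budget is $\ell=L$. For larger budgets we have the following result. All proofs are in the appendix.

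**Proposition 1:** In market (1), if $\ell^2e^{\ell}/N\to0$ as $N\to\infty$, then

$$
h_N(\tau)\sim\frac{\Gamma(\ell)}{N}.\tag{3}
$$

The condition holds for every fixed $\tau$, and whenever $\limsup\ell/L<1$. The rule that attains (3) keeps each target weight in a band that is asymptotically

$$
\left[\frac{1-e^{-\ell}}{N\ell},\ \frac{e^{\ell}-1}{N\ell}\right],
$$

and it trades in batches so that sales pay for purchases. Target weights have density proportional to $x^{-2}$, the Zipf law that Gabaix (1999) derives from reflected random growth. Stock-by-stock bands are familiar from Liu (2004) and Guasoni and Muhle-Karbe (2015). Proposition 1 shows that they remain optimal to leading order without a cash account, almost down to the critical budget.

For example, let $\sigma=30\%$ a year and let $N\to\infty$. Monthly rebalancing to equal weights turns over 41% of wealth a year. With budgets of 5%, 2% and 1% a year, the best effective numbers of stocks are $0.94N$, $0.67N$ and $0.23N$.

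## 3. Diversifying with very little trading

If (3) continued to hold for $\ell/L$ above one, diversification would be lost there. In fact it deteriorates slowly. We distinguish two cases.

### 3.1. Case 1: $\tau$ of order $1/\log N$

**Proposition 2:** In market (1), if $L/\ell=2\tau\log N/\sigma^2\to c\in(0,\infty]$, then

$$
h_N(\tau)\log N\longrightarrow g(c)=
\begin{cases}
-\log\left(1-\sqrt{1-c}\right)-\sqrt{1-c}, & c<1,\\[2pt]
0,& c\ge1.
\end{cases}\tag{4}
$$

The best effective number of stocks is therefore $N^{1-1/c+o(1)}$ when $c>1$, by Proposition 1, and asymptotic to $\log N/g(c)$ when $c<1$.

For $c<1$, the following rule approaches (4). Call a buy-and-hold portfolio that starts from equal weights a *vintage*, and let $s=1-\sqrt{1-c}$.

1. At intervals slightly shorter than $2\log N/\sigma^2$, open a new vintage and move a fraction $s$ of wealth into it. Keep the rest in the preceding vintage.
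2. Whenever the older vintage exceeds the fraction $1-s$ of wealth, move the excess into the new one.

The older vintage will eventually lose almost all its value relative to the factor. Before it does, a few of its stocks may become very large, and the second step captures part of those gains. That step is the drawdown ratchet of Grossman and Zhou (1993), with the new vintage serving as the safe asset.

### 3.2. Case 2: $\tau$ of smaller order than $1/\log N$

**Proposition 3:** In market (1), if $\ell/L\to\infty$, then

$$
h_N(\tau)\sim\frac{\log(\ell/L)}{\log(N\ell)}.\tag{5}
$$

Here it is enough to move a small fraction of wealth into equal weights at regular intervals. Propositions 2 and 3 answer our opening question.

**Corollary 1:** In market (1), the best Sharpe ratio under the budget $\tau$ converges to $SR$ if and only if

$$
\frac{\max\{\log(1/\tau),0\}}{\log N}\longrightarrow0.\tag{6}
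$$

If instead $\tau=N^{-\alpha+o(1)}$ with $0<\alpha<\infty$, it converges to

$$
\mu\Big/\sqrt{\sigma_f^2+\frac{\alpha}{1+\alpha}\,\sigma^2}.
$$

Criterion (6) remains necessary and sufficient if the stocks have unequal idiosyncratic volatilities, bounded away from zero and infinity.

For instance, a turnover of $(\log N)^{-100}$ preserves asymptotic optimality, while a turnover of $1/N$ leaves a limit of two effective stocks.

The reason so little suffices is that a portfolio's log growth falls short of the factor's at the rate $\sigma^2H/2$. A concentrated position therefore shrinks relative to a diversified one. A fraction $\varepsilon$ placed in a new vintage keeps pace with the factor for a time of order $\log N$, while the rest fades. The log shortfall over that time is at most about $\log(1/\varepsilon)$. Hence the average of $H$ is at most of order $\log(1/\varepsilon)/\log N$.

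## 4. Beating the $1/N$ net of costs

Suppose each unit of one-way turnover costs $\kappa$, covering both the sale and the purchase. Following DeMiguel, Garlappi and Uppal (2009), we deduct costs from wealth without altering the weights. The loss of the best rule relative to the frictionless $1/N$ is

$$
\mathcal L_N(\kappa)=SR_{1/N}-\sup_{\text{rules}}\frac{\mu-\kappa\bar U}{\sqrt{\sigma_f^2+\sigma^2\bar H}}.
$$

Let $\gamma=\mu/\sigma_f^2$ and

$$
\Psi(k)=\min_{\ell>0}\left\{\frac k\ell+\Gamma(\ell)-1\right\}.
$$

**Proposition 4:** Consider market (1) as $N\to\infty$.

(a) For fixed $\kappa>0$,

$$
\mathcal L_N(\kappa)\sim\frac{\sigma^2}{2\sigma_f\log N}\times
\begin{cases}
\kappa,&\kappa\le\gamma/2,\\[2pt]
\gamma\log(2\kappa/\gamma)+\gamma^2/(4\kappa),&\kappa>\gamma/2.
\end{cases}\tag{7}
$$

(b) If $\kappa$ varies with $N$, with $\liminf N\kappa>0$ and $\limsup\kappa<\gamma/2$, then

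$$
\mathcal L_N(\kappa)\sim\frac{\gamma\sigma^2}{2\sigma_fN}\,\Psi\!\left(\frac{N\kappa}{\gamma}\right).\tag{8}
$$

As $k\to0$, $\Psi(k)\sim(6k)^{2/3}/4$, which is the familiar two-thirds power. As $k\to\infty$, $\Psi(k)\sim k/\log k$. Whether a cost counts as small therefore depends on $N\kappa/\gamma$. For a fixed cost and a large enough market, the two-thirds law does not describe the loss.

Now consider rebalancing to equal weights at a fixed interval $\Delta$. By the law of large numbers, its turnover tends to $(2\Phi(\sigma\sqrt\Delta/2)-1)/\Delta>0$, where $\Phi$ is the standard normal distribution function. For fixed $\kappa>0$, its net Sharpe ratio stays a positive distance below $SR$. By (7), it is beaten for all large $N$, even though the $1/N$ is the true tangency portfolio.

## 5. Conclusion

In a symmetric one-factor market, long-only diversification can be maintained indefinitely with very little trading. Any fixed turnover budget supports an effective number of stocks proportional to $N$. A fixed fraction of the critical budget supports a number proportional to $\log N$. Asymptotic optimality holds exactly when turnover is at least $N^{-o(1)}$, and a fixed proportional cost produces a loss of order $1/\log N$. Unequal betas and the precise shape of the frontier at the critical budget remain open.

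## A Proofs

Unless stated otherwise, we rescale time so that $\sigma=1$ and $\tau=1/(2\ell)$. Put

$$
G_i(u,t)=e^{W_i(t)-W_i(u)-(t-u)/2},\qquad I(t)=\frac1N\sum_iG_i(0,t).
$$

Since $dV=V\sum_ix_i\,dW_i$, wealth is positive and continuous, and

$$
\mathbb E\log V(t)=-\frac12\,\mathbb E\int_0^tH\,du.\tag{A.1}
$$

By Itô's formula,

$$
dx_i=x_i\Big(dW_i-\sum_jx_j\,dW_j\Big)+x_i(H-x_i)\,dt+\frac{dC_i-dD_i}{V}.\tag{A.2}
$$

In the lower bounds we may assume $\bar U<\infty$. The stochastic integrals there have bounded integrands, and hence mean zero.

The first lemma uses a concave function of the weights, in the spirit of Fernholz (2002).

**Lemma 1:** For any $\ell>0$, define

$$
a=\frac{1-e^{-\ell}}{N\ell},\qquad b=e^\ell a,\qquad h_0=Nab=\frac{\Gamma(\ell)}N,\qquad K=2\ell(a+b-2h_0).
$$

If $b<1/2$, every rule satisfies

$$
K\bar U+(1+K)\bar H\ \ge\ (1-2b)\Big(h_0+\frac K{2\ell}\Big).\tag{A.3}
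$$

*Proof.* Define a $C^2$ function $\phi$ on $[0,1]$ by $\phi(0)=0$, $\phi'(1)=0$ and

$$
\phi''(x)=-\frac{2(x-a)(b-x)}{x^2}\ \text{ on }[a,b],\qquad \phi''=0\ \text{ elsewhere}.
$$

Because $b-a=\ell h_0$,

$$
0\le\phi'\le\phi'(0)=2\big[(a+b)\ell-2(b-a)\big]=K.
$$

Thus trading raises $\sum_i\phi(x_i)$ by at most $K\,dU$. By (A.2), the drift of this sum is

$$
\sum_i\phi'(x_i)x_i(H-x_i)-\sum_i\big[(x_i-a)(b-x_i)\big]_+(1-2x_i+H).
$$

This is at most

$$
KH-(1-2b)\sum_i(x_i-a)(b-x_i)=KH-(1-2b)(a+b-h_0-H).
$$

The sum $\sum_i\phi(x_i)$ is bounded. Take expectations and long-run averages, and use $a+b-h_0=h_0+K/(2\ell)$. □

The second lemma is a form of the known threshold in Derrida's (1981) model. We prove the version we need.

**Lemma 2:** Fix $\delta\in(0,1)$ and let $N\to\infty$.

(i) If $t=2(1-\delta)L$, then $\mathbb E\sup_{u\le t}|\log I(u)|\to0$.

(ii) If $t\ge2(1+\delta)L$, then $\sum_iw_iG_i(0,t)\to0$ in probability, uniformly over deterministic weights $w_i\ge0$ that sum to one.

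*Proof.* (i) Let $p=1+\delta$. For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_i\zeta_i|^p\le2\sum_i\mathbb E|\zeta_i|^p$. Hence

$$
\mathbb E|I(t)-1|^p\le4N^{1-p}e^{p(p-1)t/2}=4N^{-\delta^3}.
$$

By Jensen's inequality, $-\log I(t)\le t/2-N^{-1}\sum_iW_i(t)$, and the right side has root mean square $O(L)$. Therefore

$$
-\mathbb E\log I(t)\le2\,\mathbb E|I(t)-1|+O(L)\,\mathbb P\big(I(t)<1/2\big)^{1/2}\to0.
$$

Write $\log I=m-\langle m\rangle/2$, with $m$ a continuous martingale. Then $\mathbb E\langle m\rangle_t=-2\mathbb E\log I(t)\to0$, and Doob's inequality gives (i).

(ii) For $p\in(1/(1+\delta),1)$,

$$
\mathbb E\Big(\sum_iw_iG_i(0,t)\Big)^p\le e^{-p(1-p)t/2}\sum_iw_i^p\le N^{(1-p)(1-p(1+\delta))}\to0.\qquad\square
$$

**Proof of Proposition 1:** Use the notation of Lemma 1. Since $\Gamma(\ell)\le e^\ell/\ell^2$ and $\Gamma$ is bounded on $(0,1]$, the hypothesis gives

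$$
(1+\ell)^4h_0\to0.\tag{A.4}
$$

*Lower bound.* We have $a\le1/N\le h_0$, so $b\le(1+\ell)h_0$ and $K\le2\ell^2h_0$. Substituting $\bar U\le1/(2\ell)$ in (A.3),

$$
(1+K)\bar H\ge(1-2b)h_0-bK/\ell\ge\big(1-2(1+\ell)b\big)h_0 .
$$

By (A.4), $\bar H\ge(1-o(1))h_0$.

*Upper bound.* Let $Z_i$ be independent stationary geometric Brownian motions reflected at $a$ and $b$:

$$
dZ_i=Z_i\,dW_i+d\xi_i^+-d\xi_i^-,
$$

where $\xi_i^+$ increases only at $a$ and $\xi_i^-$ only at $b$. The stationary density is $1/(N\ell z^2)$ on $[a,b]$. Thus $\mathbb EZ_i=1/N$ and $\mathbb EZ_i^2=h_0/N$.

Stationarity of $Z_i$ shows that $\xi_i^+$ and $\xi_i^-$ have a common expected rate $\rho$. Stationarity of $\log Z_i$ gives $\rho(1/a-1/b)=1/2$, so $\rho=1/(2N\ell)$.

For $\delta\in(0,1]$, rebalance at the multiples of $\delta$ to the weights $Z/\|Z\|_1$. By stationarity it suffices to study the first period, during which the weights are proportional to $\tilde Z_i(t)=Z_i(0)G_i(0,t)$. We have

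$$
Z_i(\delta)-\tilde Z_i(\delta)=\int_0^\delta G_i(u,\delta)\,d(\xi_i^+-\xi_i^-)(u).
$$

Since $G_i(u,\delta)$ has conditional mean one at time $u$,

$$
\mathbb E\|Z(\delta)-\tilde Z(\delta)\|_1\le2N\rho\delta=\delta/\ell .
$$

The turnover at time $\delta$ is at most

$$
\tfrac12\Big(\|Z-\tilde Z\|_1+\big|\|Z\|_1-1\big|+\big|\|\tilde Z\|_1-1\big|\Big).
$$

Both $\|Z\|_1$ and $\|\tilde Z\|_1$ have mean one and variance at most $eh_0$. Hence

$$
\bar U\le\frac1{2\ell}+\frac{2\sqrt{h_0}}\delta.\tag{A.5}
$$

For $t\le\delta$, Chernoff's bound and the inequality $e^{-z}\le1-z+z^2/2$, $z\ge0$, give

$$
\mathbb P\big(\|\tilde Z(t)\|_1\le1-\varepsilon\big)\le e^{-\varepsilon^2/(2eh_0)}.
$$

Taking $\varepsilon=h_0^{1/4}$ and using $H\le1$,

$$
\bar H\le\frac{e^\delta h_0}{(1-\varepsilon)^2}+e^{-\varepsilon^2/(2eh_0)}=\big(e^\delta+o(1)\big)h_0.\tag{A.6}
$$

To meet the budget exactly, set $\delta^2=8(1+\ell)^2\sqrt{h_0}$, which tends to zero by (A.4). Apply the construction with $\ell+\delta$ in place of $\ell$. Since $0<(\log\Gamma)'<1$, this multiplies $h_0$ by at most $e^\delta$. Then (A.5) gives

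$$
\bar U\le\frac1{2(\ell+\delta)}+\frac{2\sqrt{eh_0}}{\delta}\le\frac1{2\ell},
$$

and (A.6) gives $\bar H\le(1+o(1))h_0$. □

**Proof of Proposition 2:** For $s\in(0,1]$, note that $g(s(2-s))=-\log s-(1-s)$.

*Upper bound.* Fix $s\in(0,1]$ and $\delta\in(0,1/3]$, and let $\Delta=2(1-\delta)L$. Vintage $j$ is the buy-and-hold portfolio that has equal weights at time $j\Delta$. Hold vintage $0$ until time $\Delta$.

Consider the period that starts at $j\Delta$, $j\ge1$. At elapsed time $u\in[0,\Delta]$, let $I(u)$ and $J(u)$ be the gross returns, in units of $F$, on vintages $j$ and $j-1$. Put $X=J/I$ and $M(u)=\max_{v\le u}X(v)$. Per unit of wealth at the start of the period, hold

$$
sM^{1-s}I\ \text{ in vintage }j,\qquad(1-s)M^{-s}J\ \text{ in vintage }j-1.
$$

At the end of the period, move what remains in vintage $j-1$ into vintage $j$.

The process $M$ increases only when $J=MI$. At those times, purchases and sales both equal $s(1-s)M^{-s}I\,dM$, and wealth is $M^{1-s}I$. So the rule is self-financing. Over one period,

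$$
\begin{aligned}
\text{log return}&\ge\log I(\Delta)+\log s+(1-s)\log M(\Delta),\\
\text{turnover}&\le s+s(1-s)\log M(\Delta)+\min\{1,X(\Delta)/s\}.
\end{aligned}\tag{A.7}
$$

By Lemma 2, the value of a vintage tends in probability to one at age $\Delta$ and to zero at age $2\Delta$. Hence $J(\Delta)\to0$ and $X(\Delta)\to0$ in probability.

Let $J^*=\max_{u\le\Delta}J(u)$. The process $J$ is a positive continuous martingale starting at one. For $z>1$, optional stopping gives

$$
1=z\,\mathbb P(J^*\ge z)+\mathbb E\big[J(\Delta);\,J^*<z\big].
$$

Thus $\mathbb P(J^*\ge z)$ is at most $1/z$ and converges to $1/z$. By dominated convergence, $\mathbb E\log J^*\to1$. Since $|\log M(\Delta)-\log J^*|\le\sup_{u\le\Delta}|\log I(u)|$, Lemma 2(i) yields $\mathbb E\log M(\Delta)\to1$.

All periods $j\ge1$ have the same law. From (A.1) and (A.7),

$$
\bar H\le\frac{g(s(2-s))+o(1)}{(1-\delta)L},\qquad
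\bar U\le\frac{s(2-s)+o(1)}{2(1-\delta)L}.
$$

Choose $s(2-s)=(1-2\delta)\min\{c,1\}$, so that the budget is met for large $N$. Letting $\delta\downarrow0$ gives $\limsup Lh_N(\tau)\le g(c)$. This completes the proof for $c\ge1$.

*Lower bound.* Let $c<1$, $s=1-\sqrt{1-c}$ and $\lambda=1/(2s)$. Define

$$
f(y)=\log y+\frac s2\Big(\frac1y-1\Big)\ \text{ on }[s,1],\qquad f(y)=f(s)+\lambda(y-s)\ \text{ on }[0,s].
$$

Then $f$ is $C^2$, $0<f'\le\lambda$, $f(1)=0$ and $f(0)=\log s-s/2$.

Fix $\delta\in(0,1)$, any rule, and any window of length $t=2(1+\delta)L$. Shift time so that the window starts at zero, and normalize initial wealth to one. Define the *old holdings* by

$$
Y_i^o(u)=G_i(0,u)\inf_{v\le u}\frac{Y_i(v)}{G_i(0,v)}.
$$

These are the shares held throughout $[0,u]$. They satisfy

$$
0\le Y_i^o(u)\le\min\{Y_i(u),\,x_i(0)G_i(0,u)\},\qquad dY_i^o=Y_i^o\,dW_i-dD_i^o,
$$

with $0\le dD_i^o\le dD_i$.

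Let $v_i=(Y_i-Y_i^o)/V\ge0$. Let $y=\sum_iv_i$ be the fraction of wealth in new holdings, so that $y(0)=0$. Itô's formula gives

$$
dy=\sum_i(v_i-yx_i)(dW_i-x_i\,du)+\sum_i\frac{dD_i^o}{V}.
$$

The last term is at most $dU$, so trading raises $\log V+f(y)$ by at most $\lambda\,dU$. The drift of $\log V+f(y)$ is $\sum_i d_i$, where

$$
d_i=-\tfrac12x_i^2-f'(y)\,x_i(v_i-yx_i)+\tfrac12f''(y)(v_i-yx_i)^2.
$$

If $y\le s$, then $d_i\le(\lambda y-\frac12)x_i^2\le0$. If $y>s$, substituting $f'=1/y-s/(2y^2)$ and $f''=-1/y^2+s/y^3$ gives

$$
d_i=-\frac{v_i}{2y}\left[\Big(1-\frac sy\Big)\frac{v_i}y+\frac sy\,x_i\right]\le0 .
$$

Now take expectations, using (A.1) and $f(y)\ge-\lambda(1-y)$:

$$
\frac12\,\mathbb E\int_0^tH\,du+\lambda\,\mathbb EU(t)\ \ge\ -f(0)-\lambda\,\mathbb E[1-y(t)].\tag{A.8}
$$

We claim that the left side of (A.8) is at least $-f(0)-o(1)$, uniformly over rules and windows. This is immediate if $\mathbb E\int_0^tH\,du\ge2|f(0)|$. Otherwise, the Itô isometry gives

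$$
\mathbb E|\log V(t)|\le\sqrt{2|f(0)|}+|f(0)|,
$$

so $1/V(t)$ is uniformly bounded in probability. Moreover,

$$
0\le1-y(t)\le\min\Big\{1,\ \frac{\sum_ix_i(0)G_i(0,t)}{V(t)}\Big\}.
$$

By Lemma 2(ii), applied conditionally on the initial weights, the numerator tends to zero in probability uniformly. Thus $\mathbb E[1-y(t)]=o(1)$ uniformly, which proves the claim.

Summing over consecutive windows,

$$
\frac{\bar H}2+\lambda\bar U\ge\frac{-\log s+s/2-o(1)}{2(1+\delta)L}.
$$

Insert $\bar U\le(c+o(1))/(2L)$ and $\lambda c=1-s/2$, and let $\delta\downarrow0$. This gives $\liminf Lh_N(\tau)\ge-\log s-(1-s)=g(c)$. □

**Proof of Proposition 3:** *Lower bound.* We use a fractional power of the holdings, with a floor that limits what small purchases can achieve. Let $q\in(0,1)$, $p=1-q$ and $\varepsilon>0$, and put

$$
\hat Y_i=Y_i+\varepsilon V,\qquad Q=\sum_i\hat Y_i^{\,p}\ \ge\ V^p .
$$

The martingale part of $\hat Y_i$ is $Y_i\,dW_i+\varepsilon\sum_jY_j\,dW_j$. Its variance rate is at least $Y_i^2\ge\hat Y_i^2-2\varepsilon V\hat Y_i$. The drift of $Q$ is therefore at most

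$$
-\frac{pq}2Q+pq\,\varepsilon V\sum_i\hat Y_i^{-q}\ \le\ -\frac{pq}2Q+pN\varepsilon^pV^p .
$$

Trading leaves $V$ unchanged and raises $Q$ by at most $p(\varepsilon V)^{-q}V\,dU=p\,\varepsilon^{-q}V^p\,dU$. By concavity of the logarithm and $Q\ge V^p$,

$$
p\,\mathbb E\log V(t)\le\mathbb E\log Q(t)\le\mathbb E\log Q(0)+p\Big(N\varepsilon^p-\frac q2\Big)t+p\,\varepsilon^{-q}\,\mathbb EU(t).
$$

Using (A.1), $\bar U\le\tau$ and $\varepsilon=\tau/N$, we obtain

$$
\bar H\ge q-4\tau(N/\tau)^q .
$$

Let $A=\log(\ell/L)$ and choose $q=A/\log(2N\ell)$. Then, whenever $N\ge2$ and $\ell>L$,

$$
h_N(\tau)\ge\frac{A}{\log(2N\ell)}-\frac2L.\tag{A.9}
$$

Since $A\to\infty$ and $\log(2N\ell)\sim L+A$, the second term is negligible relative to the first.

*Upper bound.* At the multiples of $\Delta\le1/\tau$, sell a fraction $\tau\Delta$ of every holding and invest the proceeds equally. Then $\bar U\le\tau$. The gross return over a period is at least $\tau\Delta$ times a copy of $I(\Delta)$. By (A.1),

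$$
\bar H\le\frac2\Delta\Big(\log\frac{2\ell}\Delta-\mathbb E\log I(\Delta)\Big).\tag{A.10}
$$

Passing to subsequences, assume $A/L\to\alpha\in[0,\infty]$.

If $\alpha=0$, take $\Delta=2(1-\delta)L$. Lemma 2(i) gives $\bar H\le(A+O(1))/((1-\delta)L)$, where $\delta$ is arbitrarily small.

If $0<\alpha<\infty$, take $\Delta=2(1+\alpha)^2L$. The expected maximum of $N$ independent standard normals is asymptotic to $\sqrt{2L}$, so

$$
\mathbb E\log I(\Delta)\ge\mathbb E\max_iW_i(\Delta)-\frac\Delta2-L=-(\alpha^2+o(1))L .
$$

Then (A.10) gives $\bar H\le\alpha/(1+\alpha)+o(1)$.

If $\alpha=\infty$, never trade and use $\bar H\le1$. In each case the bound matches (5). □

**Proof of Corollary 1:** The best Sharpe ratio is $\mu/\sqrt{\sigma_f^2+\sigma^2h_N(\tau)}$. Every subsequence has a further subsequence to which Proposition 2 or Proposition 3 applies. The first two assertions follow from (4) and (5).

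With unequal volatilities $\sigma_i$, identity (A.1) holds with $H$ replaced by the idiosyncratic variance $\sum_i\sigma_i^2x_i^2$.

For necessity, rescale time so that all $\sigma_i\ge1$. The proof of (A.9) then bounds the long-run average of this variance without change. If (6) fails, that bound stays away from zero along a subsequence.

For sufficiency, rescale so that all $\sigma_i\le1$. The proof of Lemma 2(i) still applies. Move a fraction $\min\{1,\tau L\}$ into equal weights at intervals $\Delta=L$. As in (A.10), the average idiosyncratic variance is at most

$$
\frac2L\Big(\max\Big\{0,\log\frac1{\tau L}\Big\}+o(1)\Big),
$$

which tends to zero under (6). □

**Proof of Proposition 4:** Let $\lambda=\kappa/\gamma$. In the original time units, a rule's net Sharpe ratio falls short of $SR_{1/N}$ by

$$
\mu\Big[(\sigma_f^2+\sigma^2/N)^{-1/2}-(\sigma_f^2+\sigma^2\bar H)^{-1/2}\Big]+\kappa\bar U(\sigma_f^2+\sigma^2\bar H)^{-1/2}.
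$$

Because $1/N\le\bar H\le1$, this shortfall lies between fixed positive multiples of

$$
\Lambda=\lambda\bar U/\sigma^2+\tfrac12(\bar H-1/N).
$$

When $\bar H\to0$, it equals $(1+o(1))\gamma\sigma^2\Lambda/\sigma_f$. Let $\Lambda_N$ be the infimum of $\Lambda$ over rules. By Proposition 2, $\Lambda_N\to0$, so nearly optimal rules for either criterion have $\bar H\to0$. Therefore

$$
\mathcal L_N(\kappa)\sim\gamma\sigma^2\Lambda_N/\sigma_f .\tag{A.11}
$$

We now evaluate $\Lambda_N$, again with $\sigma=1$.

(a) Proposition 2 gives $\limsup2L\Lambda_N\le\min_{c>0}\{\lambda c+g(c)\}$.

Conversely, along nearly optimal rules $2L\bar U$ is bounded, so assume it converges to $c$. Monotonicity of $h_N$ and Proposition 2 give $\liminf L\bar H\ge g(c')$ for every $c'>c$. Since $g$ is continuous and $g(0+)=\infty$, it follows that $c>0$ and

$$
2L\Lambda_N\to\min_{c>0}\{\lambda c+g(c)\}.
$$

At $c=s(2-s)<1$ we have $g'(c)=-1/(2s)$. If $\lambda\le1/2$, the minimum is $\lambda$, at $c=1$. Otherwise it is $\log(2\lambda)+1/(4\lambda)$, at $s=1/(2\lambda)$. With (A.11), this proves (7).

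(b) Let $k=N\lambda$, and write a rule's turnover as $\bar U=1/(2\ell)$ with $\ell\in(0,\infty]$. Then

$$
2N\Lambda=k/\ell+N\bar H-1.
$$

Passing to subsequences, assume that $k$ has a limit in $(0,\infty]$.

Suppose the limit is finite. Proposition 1 gives $2N\Lambda_N\le\Psi(k)+o(1)$. Along nearly optimal rules, $\ell$ is therefore bounded away from zero. It is also bounded above, by monotonicity of $h_N$, Proposition 1 and $\Gamma(\infty)=\infty$. Proposition 1 then gives the matching lower bound.

Suppose $k\to\infty$. Comparing $\ell$ with $(1\pm\delta)\log k$ in the definition of $\Psi$ shows that $\Psi(k)\sim k/\log k$. Since $k\le N$ eventually, Proposition 1 applies at $\ell=(1-\delta)\log k$. As $\delta$ is arbitrary,

$$
2N\Lambda_N\le(1+o(1))\,k/\log k.
$$

For the lower bound, choose the parameter $\ell$ in Lemma 1 so that $K=2\lambda/(1-2\lambda)$. This is possible because $NK=4\sinh\ell-4\ell\,\Gamma(\ell)$ is continuous, tends to zero at zero, and is asymptotic to $2e^\ell$ at infinity. Since $\limsup\lambda<1/2$, we have $\ell=\log k+O(1)$ and $b=O(\lambda/\ell)\to0$. Dividing (A.3) by $2(1+K)$ shows that every rule satisfies

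$$
\lambda\bar U+\frac{\bar H}2\ge(1-2b)\frac{\lambda}{2\ell}.
$$

Hence $2N\Lambda_N\ge(1-2b)k/\ell-1\sim k/\log k$. With (A.11), this proves (8). □

## References

Ben Arous, G., L. V. Bogachev, S. A. Molchanov, 2005, Limit theorems for sums of random exponentials, Probability Theory and Related Fields 132, 579–612.

Bernard, M., J.-P. Bouchaud, P. Le Doussal, 2025, A mean-field theory for heterogeneous random growth with redistribution, arXiv:2503.23189.

Bouchaud, J.-P., M. Mézard, 2000, Wealth condensation in a simple model of economy, Physica A 282, 536–545.

Davis, M. H. A., A. R. Norman, 1990, Portfolio selection with transaction costs, Mathematics of Operations Research 15, 676–713.

DeMiguel, V., L. Garlappi, R. Uppal, 2009, Optimal versus naive diversification: How inefficient is the $1/N$ portfolio strategy? Review of Financial Studies 22, 1915–1953.

Derrida, B., 1981, Random-energy model: An exactly solvable model of disordered systems, Physical Review B 24, 2613–2626.

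Ekren, I., R. Liu, J. Muhle-Karbe, 2018, Optimal rebalancing frequencies for multidimensional portfolios, Mathematics and Financial Economics 12, 165–191.

Emschwiller, M., B. Petit, J.-P. Bouchaud, 2020, Optimal multi-asset trading with linear costs: A mean-field approach, arXiv:1905.04821.

Farago, A., E. Hjalmarsson, 2023, Small rebalanced portfolios often beat the market over long horizons, Review of Asset Pricing Studies 13, 307–342.

Fernholz, E. R., 2002, Stochastic Portfolio Theory. Springer, New York.

Forsyth, P. A., 2024, A buy and hold portfolio loses diversification, working paper, University of Waterloo.

Gabaix, X., 1999, Zipf's law for cities: An explanation, Quarterly Journal of Economics 114, 739–767.

Grossman, S. J., Z. Zhou, 1993, Optimal investment strategies for controlling drawdowns, Mathematical Finance 3, 241–276.

Guasoni, P., J. Muhle-Karbe, 2015, Long horizons, high risk aversion, and endogenous spreads, Mathematical Finance 25, 724–753.

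Janeček, K., S. E. Shreve, 2004, Asymptotic analysis for optimal investment and consumption with transaction costs, Finance and Stochastics 8, 181–206.

Liu, H., 2004, Optimal consumption and investment with transaction costs and multiple risky assets, Journal of Finance 59, 289–338.

Marsili, M., S. Maslov, Y.-C. Zhang, 1998, Dynamical optimization theory of a diversified portfolio, Physica A 253, 403–418.

Possamaï, D., H. M. Soner, N. Touzi, 2015, Homogenization and asymptotics for small transaction costs: The multidimensional case, Communications in Partial Differential Equations 40, 2005–2046.

von Bahr, B., C.-G. Esseen, 1965, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Annals of Mathematical Statistics 36, 299–303.

Yuan, M., G. Zhou, 2022, Why naïve $1/N$ diversification is not so naïve, and how to beat it? Working paper, January 2022 version.
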